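\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vr}{\varrho}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb R}

\title{Control of the Fisher--Stefan system in large time,\\ far from the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional Fisher--Stefan system with a flux control at the fixed endpoint, without sign constraints on the control or the density. Exact controllability to trajectories was known for initial states close to the target. We remove the closeness assumption, in large time. The target may be any global trajectory whose control is bounded in $H^{1/4}$ on unit time intervals and whose front stays away from zero and does not tend to infinity. An initial state can be steered exactly onto such a target if and only if it admits a global controlled solution whose front does not tend to infinity. This condition holds for every nonnegative density, of any size, on a sufficiently short habitat. It fails for nonnegative densities that exceed a given positive level on a sufficiently long interval. In general, the control time cannot be taken arbitrarily small.
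\end{abstract}

\section{Introduction and main results}

The Fisher--KPP equation describes a population that diffuses and grows according to the logistic law
\[
f(\vr):=\vr(1-\vr).
\]
Du and Lin \cite{DL} posed it on a habitat $(0,L(t))$ whose right end, the front, obeys a Stefan condition with parameter $\mu>0$. For positive data and zero flux at $x=0$, they proved a dichotomy. Either $L\to\infty$ and $\vr\to1$ locally uniformly (spreading), or $L$ stays bounded and $\vr\to0$ (vanishing). Taking the flux as a control gives the system
\begin{equation}\label{FS}
\left\{
\begin{aligned}
&\vr_t-\vr_{xx}=f(\vr), && 0<x<L(t),\\
&\vr_x(0,t)=u(t),\qquad \vr(L(t),t)=0,\\
&L'(t)=-\mu\vr_x(L(t),t),
\end{aligned}
\right.
\end{equation}
with initial state $(\vr_0,L_0)$. The aim is to prescribe both the density and the front at a final time, for instance in order to remove a harmful species.

For the Stefan problem without reaction, B\'arcena-Petisco, Fern\'andez-Cara and Souza \cite{BFS} proved local exact controllability to trajectories. The work closest to ours is that of Boutaayamou, Et-tahri, Maniar and Periago. Their main result \cite[Theorem 1]{BEMP} states that \eqref{FS} can be steered exactly onto a smooth trajectory if the initial state is sufficiently close to that of the trajectory. Motions between steady states have been constructed by the flatness method, in \cite{DPRM} for a quadratic reaction and in \cite{CLT} without reaction. The long-time dynamics when the density is held constant at the fixed endpoint is studied in \cite{CDNZ}.

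More is known about large data on a fixed interval. Steady states joined by a path of steady states can be connected in large time \cite{CT,PZ}. For the reaction $\vr^3$, L\"u and Wang \cite{LW} recently proved global controllability to trajectories in arbitrarily small time. For monostable and bistable equations there are barriers to controllability when the control is constrained \cite{PTZ,RZ}. None of these results determines which large initial states of \eqref{FS} can be controlled.

In this paper we characterize these states. The main idea is to translate a trajectory to the left in small steps until its habitat is so short that, after scaling, the state is small. The reverse procedure leads onto the target. We also exhibit an obstruction that persists for unconstrained controls and arbitrarily long times.

\subsection{Main results and reformulation of the problem}

We write $H^{2,1}$ for the space of functions that belong to $L^2$ together with two space derivatives and one time derivative. All constants may depend on $\mu$.

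\begin{definition}
A \emph{state} is a pair $(\vr_0,L_0)$ with $L_0>0$, $\vr_0\in H^1(0,L_0)$ and $\vr_0(L_0)=0$. A \emph{trajectory} on a compact interval $I$ is a solution $(\vr,L,u)$ of \eqref{FS} such that $L\in H^1(I)$ is positive and $\psi(y,t):=\vr(yL(t),t)$ belongs to $H^{2,1}((0,1)\times I)$. For $M\ge1$, it is \emph{$M$-regular} on $I$ if
\[
1/M\le L\le M\ \text{ on } I,\qquad \|\psi\|_{H^{2,1}((0,1)\times I)}\le M .
\]
It is \emph{global} if it is defined on $[0,T]$ for every $T>0$.
\end{definition}

By the trace theorems, $u\in H^{1/4}(I)$, the pair $X(t):=(\vr(\cdot,t),L(t))$ is a state for every $t$, and trajectories can be concatenated. We say that a state can be \emph{steered} to another in time $T$ if they are the endpoints of a trajectory on $[0,T]$. The \emph{rest states} $(0,\ell)$, $\ell>0$, are stationary for $u=0$.

\begin{definition}
A global trajectory $(\bar\vr,\bar L,\bar u)$ is \emph{confined} if
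\[
\inf_{t\ge0}\bar L(t)>0,\qquad \liminf_{t\to\infty}\bar L(t)<\infty,\qquad \sup_{t\ge0}\|\bar u\|_{H^{1/4}(t,t+1)}<\infty .
\]
\end{definition}

Rest states, the vanishing solutions of \cite{DL} and all time-periodic trajectories are confined. Our main result is the following.

\begin{theorem}\label{main}
Let $(\bar\vr,\bar L,\bar u)$ be a confined trajectory and let $(\vr_0,L_0)$ be any state. The following are equivalent.
\begin{itemize}
\item[(a)] Some global trajectory starting from $(\vr_0,L_0)$ satisfies $\liminf_{t\to\infty}L(t)<\infty$.
\item[(b)] For some $T>0$ there is a trajectory starting from $(\vr_0,L_0)$, with control $u\in H^{1/4}(0,T)$, such that
\[
L(T)=\bar L(T)\qquad\text{and}\qquad \vr(\cdot,T)=\bar\vr(\cdot,T).
\]
\item[(c)] Such a trajectory exists for every sufficiently large $T$.
\end{itemize}
\end{theorem}

Condition (a) does not involve the target and requires no bound on the control or the density. We call the states that satisfy it \emph{eradicable}, since they can be steered to every rest state. Thus either a state is eradicable, or its front tends to infinity under every control for which the solution is global. The next result shows that both cases occur.

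\begin{theorem}\label{classes}
\begin{itemize}
\item[(i)] A state with $\vr_0\ge0$, $L_0<\pi$ and $\mu\int_0^{L_0}\vr_0(x)\sin x\,dx<1+\cos L_0$ is eradicable.
\item[(ii)] There is $\ell_\mu>0$ such that every state with $\vr_0\ge0$ and $L_0\le\ell_\mu$ is eradicable, whatever the size of $\vr_0$.
\item[(iii)] For every $\gamma\in(0,1/2]$ there is $R=R(\gamma,\mu)$ with the following property. If $\vr_0\ge\gamma$ on an interval $[x_0,x_0+R]\subset[0,L_0]$ and $\vr_0\ge0$ on $[x_0,L_0]$, then along every global trajectory starting from $(\vr_0,L_0)$ the function $L$ is nondecreasing and
\[
\liminf_{t\to\infty}L(t)/t\ge\min\{1/16,\mu/2\}.
\]
In particular, this state is not eradicable.
\item[(iv)] Every trajectory on $[0,T]$ satisfies
\begin{equation}\label{front}
L(t)\le L(0)+C_\mu\Big(t+\sqrt{t\log(2+1/t)}\Big),\qquad 0<t\le T,
\end{equation}
where $C_\mu$ depends only on $\mu$.
\end{itemize}
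\end{theorem}

\begin{remark}
By (iii), every spreading solution of \cite{DL} ceases to be eradicable after a finite time. By (iv), going from $(0,\ell)$ to $(0,\ell')$ with $\ell'>\ell$ takes a positive minimal time. So neither condition (a) nor the restriction to large $T$ can be dropped from Theorem \ref{main}.

The densities we construct may change sign. This cannot be avoided in general, because a nontrivial nonnegative solution never vanishes identically in finite time. Our trajectories also pass through short habitats, so Theorem \ref{main} guarantees $L>0$ but no prescribed lower bound for $L$.
\end{remark}

The proof requires a local result whose radius is uniform with respect to the target. Let $(\bar\vr,\bar L,\bar u)$ be $M$-regular on $[0,T]$. Fix a smooth function $\chi$, depending only on $M$, with $\chi=1$ near $0$ and $\chi=0$ on $[1/(2M),\infty)$. For $0<y<\bar L(t)$, set
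\[
k=L-\bar L,\qquad \bar w(y,t)=\bar\vr(\bar L(t)-y,t),\qquad W(y,t)=\vr(\bar L(t)-y+\chi(y)k(t),t).
\]
Put $J=1-\chi'k$. As long as $J\ge1/2$, this change of variables preserves the class of trajectories, because $H^{2,1}\subset C_tH^1_y$. Apart from the condition at $x=0$, system \eqref{FS} becomes
\begin{equation}\label{Weq}
\begin{gathered}
W_t=J^{-2}W_{yy}+\big[\chi''kJ^{-3}-(\bar L'+\chi k')J^{-1}\big]W_y+f(W),\\
W(0,t)=0,\qquad \bar L'+k'=\mu W_y(0,t).
\end{gathered}
\end{equation}
We write the equation for $z=W-\bar w$. As in \cite{BFS,BEMP}, we extend it to a larger interval, here $\Omega=(0,M+1)$, and place a distributed control in $\omega=(M,M+1)$:
\begin{equation}\label{zeq}
\left\{
\begin{aligned}
&z_t-z_{yy}+\bar L'z_y+bz+Nk'+Pk=\mathcal Q(z,k)+\mathbf 1_\omega v,\qquad y\in\Omega,\\
&z(0,t)=z(M+1,t)=0,\qquad k'=\mu z_y(0,t).
\end{aligned}
\right.
\end{equation}
Here $\bar w$ is extended by zero, $W=\bar w+z$, and
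\begin{gather*}
b=-f'(\bar w),\qquad N=\chi\bar w_y,\qquad P=-2\chi'\bar w_{yy}+(\bar L'\chi'-\chi'')\bar w_y,\\
\begin{aligned}
\mathcal Q(z,k)={}&(J^{-2}-1)W_{yy}+\big[\chi''kJ^{-3}-\bar L'(J^{-1}-1)-\chi k'J^{-1}\big]W_y+Nk'+Pk\\
&+f(W)-f(\bar w)-f'(\bar w)z .
\end{aligned}
\end{gather*}
The terms of $\mathcal Q$ that are linear in $(z,k)$ cancel. Restricting a small solution of \eqref{zeq} to $y<\bar L(t)$ gives a trajectory of \eqref{FS}, whose control is the trace $u=\vr_x(0,\cdot)$. The initial data are
\[
k_0=L_0-\bar L(0),\qquad z_0(y)=\vr_0(\bar L(0)-y+\chi(y)k_0)-\bar w(y,0).
\]

\begin{theorem}\label{local}
Let $M\ge1$ and $0<T\le1$. There are $\delta,C>0$, depending only on $M,T,\mu$, with the following property. If $(\bar\vr,\bar L,\bar u)$ is $M$-regular on $[0,T]$ and
\[
r:=|k_0|+\|z_0\|_{H^1(0,\bar L(0))}\le\delta,
\]
then $(\vr_0,L_0)$ can be steered to $\bar X(T)$ in time $T$, with $|L-\bar L|\le Cr$. The same constants work when $f$ is replaced by $\lambda f$, $0<\lambda\le1$.
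\end{theorem}

\begin{remark}
Theorem \ref{local} includes the local controllability result of \cite{BEMP}, without the $W^{1,\infty}$ regularity in time assumed there for the target. Indeed, $r\to0$ when $L_0\to\bar L(0)$ and the densities, rescaled to $(0,1)$, converge in $H^1$. A bound $\bar L>L_\star$ passes to $L$ for small $r$. If $T>1$, one follows the target after time $1$.
\end{remark}

\noindent\textbf{Structure of this paper.} Section \ref{S2} treats the linearization of \eqref{zeq}. Section \ref{S3} proves Theorem \ref{local}, the bound \eqref{front} and Theorem \ref{main}. Section \ref{S4} proves the rest of Theorem \ref{classes}, and Section \ref{S5} concludes.

\section{Study of the linearized system}\label{S2}

The scheme of this section is that of \cite{FI,BFS,BEMP}. We give the proofs because we need to know how the constants depend on the target and on the control time. All estimates are uniform for the reactions $\lambda f$, $0<\lambda\le1$.

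\subsection{Linearization}

We first check that the coefficients are regular for positive times.

\begin{lemma}\label{reg}
Let a trajectory be $M$-regular on $[0,T]$, let $0<t_0<T$, and put $w(y,t)=\vr(L(t)-y,t)$. Then $w_y,w_{yy},w_t,w_{yt}$ are continuous on $[0,1/(2M)]\times[t_0,T]$ and bounded there in terms of $M,T,t_0$. In particular $L\in C^1((0,T])$, and the solution is classical for $t>0$, $0<x\le L(t)$.
\end{lemma}

\begin{proof}
For $0<y<1/M$ we have
\[
w_t-w_{yy}=-L'w_y+f(w),\qquad w(0,t)=0,\qquad L'=\mu w_y(0,t).
\]
We use the embeddings and the local $L^p$ and Schauder estimates of \cite[Chapters II and IV]{LSU}, on shrinking rectangles adjacent to $y=0$. The $H^{2,1}$ bound gives $w\in L^\infty$, $w_y\in L^6$ and $L'\in L^4$. Hence $w\in W^{2,1}_{12/5}$, and so $w_y\in L^{12}$. The inequality
\[
|w_y(0,t)|\le C\|w_y(t)\|_{L^{12}}^{7/8}\|w_y(t)\|_{W^{1,12/5}}^{1/8}
\]
gives $L'\in L^8$. Thus $w\in W^{2,1}_{24/5}$. Since $24/5>3$, the functions $w_y$ and $L'$ are H\"older continuous. Two applications of the Schauder estimates give $w\in C^{3+\alpha,(3+\alpha)/2}$ for some $\alpha>0$.
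\end{proof}

For an interval $I$ of length at most $1$, let $E(I)$ be the space of pairs $(z,k)\in H^{2,1}(\Omega\times I)\times H^1(I)$ with $z=0$ on $\partial\Omega$. Its norm is
\[
\|z\|_{H^{2,1}}+\|k\|_{H^1}+\sup_I\big(\|z(t)\|_{H^1}+|k(t)|\big).
\]

\begin{lemma}\label{wp}
Let $\mathcal B(t):(H^2\cap H_0^1)(\Omega)\times\R\to L^2(\Omega)\times\R$ be linear and strongly measurable in $t$, with
\[
\|\mathcal B(t)(z,k)\|\le K|z_y(0)|+\nu(t)\big(\|z\|_{H^1}+|k|\big),\qquad \|\nu\|_{L^2(I)}\le K .
\]
For $U_0\in H^1_0(\Omega)\times\R$ and $g\in L^2(I;L^2(\Omega)\times\R)$, the system
\[
(z_t-z_{yy},\,k')=\mathcal B(t)(z,k)+g
\]
has a unique solution $U=(z,k)\in E(I)$ with initial value $U_0$. Moreover, $\|U\|_{E(I)}\le C(K,M)(\|U_0\|+\|g\|)$.
\end{lemma}

\begin{proof}
Multiply the two equations by $-z_{yy}$ and $k$, and use $|z_y(0)|^2\le\ve\|z_{yy}\|^2+C_\ve\|z_y\|^2$. This gives
\[
\frac{d}{dt}\big(\|z_y\|^2+k^2\big)+\|z_{yy}\|^2\le C(1+\nu^2)\big(\|z_y\|^2+k^2\big)+C\|g(t)\|^2 .
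\]
Gronwall's lemma and the equations yield the estimate. It is uniform for the operators $s\mathcal B$, $0\le s\le1$, so existence follows by the method of continuity.
\end{proof}

Lemma \ref{wp} applies to \eqref{zeq} with $\mathcal Q$ replaced by a given source. Indeed, $b$, $N$, $P$ and $\bar L'$ are bounded in $L^\infty$, $L^\infty_tL^2_y$, $L^2$ and $L^2$ respectively, in terms of $M$ and $T$.

\subsection{Adjoint system}

Let $I\subset[T/2,T]$ have length $\tau$, and translate time so that $I=[0,\tau]$. By Lemma \ref{reg}, the functions $\bar L',b,N,N_y,N_t,P$ are bounded on $I$ in terms of $M$ and $T$. The adjoint system is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&\vp_t+\vp_{yy}+\bar L'\vp_y-b\vp=0,\qquad \vp(M+1,t)=0,\\
&\theta'=\int_\Omega P\vp\,dy,\qquad\text{where }\ \theta:=\frac1\mu\vp(0,t)+\int_\Omega N\vp\,dy .
\end{aligned}
\right.
\end{equation}
By the first line and an integration by parts, the second line is equivalent to
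\begin{equation}\label{dyn}
\frac1\mu\frac{d}{dt}\vp(0,t)=-N(0,t)\vp_y(0,t)+\int_\Omega\big[(P-N_t-bN)\vp-(N_y-\bar L'N)\vp_y\big]dy .
\end{equation}
After time reversal, Lemma \ref{wp} applies to the pair $(\vp-\chi\vp(0,\cdot),\vp(0,\cdot))$. So every final value $\vp_\tau\in H^1(\Omega)$ with $\vp_\tau(M+1)=0$ determines a solution $\vp\in H^{2,1}$ with $\vp(0,\cdot)\in H^1(I)$, and
\begin{equation}\label{back}
\|\vp(\cdot,0)\|_{H^1}\le C\|\vp(\cdot,t)\|_{H^1},\qquad t\in I .
\end{equation}
If $(z,k)$ solves \eqref{zeq} with $\mathcal Q=0$, integration by parts gives
\begin{equation}\label{dual}
\Big[\int_\Omega z\vp\,dy+k\theta\Big]_{t=0}^{t=\tau}=\iint_{\omega\times I}v\vp .
\end{equation}

\subsection{Null controllability of the linearized system}

\begin{proposition}\label{lin}
For every $U_0\in H_0^1(\Omega)\times\R$ there is a control with $\|v\|_{L^2(\omega\times I)}\le e^{C/\tau}\|U_0\|$ such that the solution of \eqref{zeq} with $\mathcal Q=0$ and initial value $U_0$ vanishes at the end of $I$. Here $C=C(M,T)$.
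\end{proposition}

\begin{proof}
We first prove the observability inequality
\begin{equation}\label{obs}
\|\vp(\cdot,0)\|_{H^1}^2\le e^{C/\tau}\iint_{\omega\times I}\vp^2 .
\end{equation}
Let $\omega'=(M+\frac12,M+1)$. Multiply the equation for $\vp$ by $t(\tau-t)\zeta_1^2\vp$, where $\zeta_1$ vanishes on $[0,M]$ and equals $1$ on $\omega'$. We obtain
\begin{equation}\label{cacc}
\iint_{\omega'\times I}t(\tau-t)\,\vp_y^2\le C\iint_{\omega\times I}\vp^2 .
\end{equation}
Let $\zeta$ equal $1$ on $[0,M+\frac12]$ and vanish near $M+1$. For $\sigma\ge1$, put
\[
\vt=\frac{\sigma\tau}{t(\tau-t)},\qquad h=\vt\big((y+1)^2-(M+2)^2-1\big),\qquad \Phi=e^h\zeta\vp .
\]
Then $\vt\ge4\sigma$, $|\vt'|\le\vt^2/\sigma$ and $|\vt''|\le2\vt^3/\sigma^2$. We have $e^h(\partial_t+\partial_y^2)(\zeta\vp)=S\Phi+A\Phi$, where
\[
S\Phi=\Phi_{yy}+(h_y^2-h_t)\Phi,\qquad A\Phi=\Phi_t-2h_y\Phi_y-h_{yy}\Phi .
\]
Integration by parts, justified by density since $\Phi(0,\cdot)\in H^1(I)$, gives
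\begin{align*}
\iint S\Phi\,A\Phi={}&\iint\Big[2h_{yy}\Phi_y^2+\big(2h_y^2h_{yy}-2h_yh_{yt}+\tfrac12h_{tt}\big)\Phi^2\Big]\\
&+\int_I\Big[h_y\Phi_y^2+h_y(h_y^2-h_t)\Phi^2+h_{yy}\Phi\Phi_y-\Phi_y\Phi_t\Big]_{y=0}dt .
\end{align*}
Write $\mathcal D=\Phi_y^2+\vt^2\Phi^2$. The integrand in \eqref{dyn} is supported where $\zeta=1$, and $h$ is smallest at $y=0$. Therefore
\[
|\Phi_y\Phi_t|(0,t)\le C\Big(1+\frac{\vt}{\sigma}\Big)\mathcal D(0,t)+C\int_\Omega\mathcal D\,dy .
\]
Since $h_y\ge2\vt$ and $h_{yy}=2\vt$, it follows for large $\sigma$ that $\iint S\Phi\,A\Phi\ge\iint\vt\mathcal D$. On the other hand, the equation for $\vp$ gives
\[
2\,S\Phi\,A\Phi\le|S\Phi+A\Phi|^2\le C\mathcal D+Ce^{2h}(\vp^2+\vp_y^2)\mathbf 1_{\omega'} .
\]
Fix $\sigma=\sigma(M,T)$ so large that the term $C\mathcal D$ is absorbed. We have $e^{2h}\le t(\tau-t)/\tau$ everywhere, and $e^{2h}\ge e^{-C/\tau}$ for $\tau/3<t<2\tau/3$. With \eqref{cacc}, this yields
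\[
\int_{\tau/3}^{2\tau/3}\|\vp(\cdot,t)\|_{H^1}^2\,dt\le e^{C/\tau}\iint_{\omega\times I}\vp^2 .
\]
Now \eqref{obs} follows from \eqref{back}.

By \eqref{obs} and the Riesz theorem, there is a control $v$ with the stated bound such that $\iint v\vp=-\int z(\cdot,0)\vp(\cdot,0)-k(0)\theta(0)$ for all solutions of \eqref{adj}. Then \eqref{dual} reads
\[
\int_\Omega\big(z(\cdot,\tau)+k(\tau)N(\cdot,\tau)\big)\vp_\tau\,dy+\frac1\mu k(\tau)\vp_\tau(0)=0
\]
for all admissible $\vp_\tau$. Compactly supported $\vp_\tau$ give $z(\cdot,\tau)+k(\tau)N(\cdot,\tau)=0$. Taking next $\vp_\tau(0)\ne0$ gives $k(\tau)=0$, and so $z(\cdot,\tau)=0$.
\end{proof}

\section{Study of the nonlinear system}\label{S3}

\subsection{Uniform local controllability}

We use a quadratic iteration in time, as in \cite{ACU}; see \cite{Mar} for an account of such methods.

\begin{proof}[Proof of Theorem \ref{local}]
Up to bounded factors that are smooth in $k$, the function $\mathcal Q$ is a sum of the Taylor remainder of $f$ and of the terms
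\[
kz_{yy},\quad k^2\bar w_{yy},\quad kz_y,\quad k^2\bar w_y,\quad \bar L'kz_y,\quad \bar L'k^2\bar w_y,\quad k'z_y,\quad kk'\bar w_y ,
\]
restricted to the support of $\chi$. Here $\bar L',k'\in L^2_t$ and $\bar w_y,z_y\in L^\infty_tL^2_y$. Hence, on a small ball of $E(I)$,
\[
\|\mathcal Q(U)-\mathcal Q(\tilde U)\|_{L^2}\le C\big(\|U\|_{E(I)}+\|\tilde U\|_{E(I)}\big)\|U-\tilde U\|_{E(I)},
\]
uniformly for $I\subset[0,T]$. Lemma \ref{wp} and the contraction principle give $r_1>0$ with the following property. If $p:=\|U_0\|+\|v\|_{L^2}\le r_1$, then \eqref{zeq} has a solution on $I$ with
\[
\|U\|_{E(I)}\le Cp,\qquad \|U-U^{\rm lin}\|_{E(I)}\le Cp^2 ,
\]
where $U^{\rm lin}$ solves the linear system with the same data.

Extend $z_0$ boundedly to $H_0^1(\Omega)$ and take $v=0$ on $[0,T/2]$. Split $[T/2,T)$ into consecutive intervals $I_j$ of lengths $(T/6)(2/3)^j$, $j\ge0$. On $I_j$, use the control that Proposition \ref{lin} assigns to the current value of $U$, whose norm we call $a_j$. Let $p_j$ be the corresponding value of $p$. For some $B=B(M,T)$ we have $p_j\le e^{B(3/2)^j}a_j$, and if $p_j\le r_1$, then
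\[
\|U\|_{E(I_j)}\le e^{B(3/2)^j}a_j,\qquad a_{j+1}\le e^{B(3/2)^j}a_j^2 .
\]
The numbers $d_j=e^{2B(3/2)^j}a_j$ thus satisfy $p_j\le d_j$, $d_{j+1}\le d_j^2$ and $d_0\le Cr$. If $r$ is small, every step is admissible and $\sum_j\|U\|_{E(I_j)}\le Cr$. Hence $U\in E([0,T])$, $U(T)=0$ and $|k|\le Cr$. Returning to the original variables ends the proof.
\end{proof}

\subsection{Translating a trajectory}

We use two symmetries of \eqref{FS}. The first is scaling: the pair $(\vr(\ell x,\ell^2t),L(\ell^2t)/\ell)$ solves the system with reaction $\ell^2f$ and the same $\mu$.

\begin{lemma}\label{short}
For every $K>0$ there is $\ve(K)\in(0,1]$ such that (i) and (ii) hold for $0<\ell\le\ve(K)$.
\begin{itemize}
\item[(i)] A state $(\vr_0,\ell)$ with $|\vr_0'|\le K$ can be steered to $(0,\ell)$ in time $\ell^2$.
\item[(ii)] If a trajectory on $[t,t+\ell^2]$ satisfies $L(t)=\ell$ and $|\vr_x|+|\vr_{xx}|+|\vr_t|\le K$, then $(0,\ell)$ can be steered to $X(t+\ell^2)$ in time $\ell^2$.
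\end{itemize}
Moreover, there is $T_0>0$ such that $(0,\ell)$ can be steered to $(0,\ell')$ in time $T_0$ for all $\ell,\ell'\in(0,1]$.
\end{lemma}

\begin{proof}
After scaling by $\ell$, the initial density in (i) has $H^1$ norm $O(K\ell)$. In (ii), the rescaled trajectory is $2$-regular on $[0,1]$ for small $\ell$, and its initial density also has norm $O(K\ell)$. In both cases Theorem \ref{local} applies, with $M=2$, $T=1$ and $k_0=0$.

With $z_0=0$, the same theorem steers $(0,\ell)$ to $(0,\ell')$ in time $\ell'^2$ whenever $\ell'\le1$ and $|\ell/\ell'-1|\le\delta$. Any two lengths in $(0,1]$ are joined by a geometric sequence of ratio $(1+\delta)^{\pm1}$, followed by one smaller step. The total time is at most $T_0:=1+\sum_{j\ge0}(1+\delta)^{-2j}$, and the remaining time is spent at rest.
\end{proof}

The second symmetry is translation. If $X$ is a trajectory and $a\ge0$, then
\[
X^a(t):=\big(\vr(\cdot+a,t),\,L(t)-a\big)
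\]
is a trajectory, with control $\vr_x(a,\cdot)$, on every compact interval where $L>a$.

\begin{lemma}\label{shift}
Let $X$ be $M$-regular on $[s,s+\tau]$, with $\tau\le1$ and $\|\vr(\cdot,s)\|_{H^2}\le K$, and let $\ve>0$. There is $d=d(M,\tau,K,\ve)>0$ such that $X^a(s)$ can be steered to $X^{a'}(s+\tau)$ in time $\tau$ whenever
\[
a,a'\ge0,\qquad |a-a'|\le d,\qquad L\ge\max\{a,a'\}+\ve\ \text{ on }[s,s+\tau].
\]
\end{lemma}

\begin{proof}
The target $X^{a'}$ is $M'$-regular with $M'=M'(M,\tau,\ve)$. In Theorem \ref{local} we have $k_0=a'-a$ and
\[
z_0(y)=\vr\big(L(s)-y-(1-\chi(y))k_0,s\big)-\vr(L(s)-y,s).
\]
Since $H^2\subset C^{1,1/2}$, we get $\|z_0\|_{H^1}\le CK|k_0|^{1/2}$ for small $k_0$.
\end{proof}

An \emph{$M$-window} of a trajectory is an interval of length $1/M$ on which it is $M$-regular. Each window allows a translation of fixed size. No quantitative bound is needed between windows.

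\begin{proposition}\label{connect}
For every $M\ge1$ there is an integer $n_M$ with the following property. If a trajectory $X$ on $[t_-,t_+]$ has $n_M$ non-overlapping $M$-windows, then in time $t_+-t_-$:
\begin{itemize}
\item[(i)] $X(t_-)$ can be steered to some rest state $(0,\ell)$ with $\ell\le1$;
\item[(ii)] some rest state $(0,\ell')$ with $\ell'\le1$ can be steered to $X(t_+)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\tau=1/(4M)$ and write the windows in increasing order as $[t_n,t_n+4\tau]$. By Lemma \ref{reg}, there is $K=K(M)$ such that
\[
|\vr_x|+|\vr_{xx}|+|\vr_t|\le K\qquad\text{for } t\in[t_n+\tau,t_n+4\tau],\quad 0\le L(t)-x\le\frac1{2M}.
\]
Fix $0<\ve\le\ve(K)$ with $\ve^2\le\tau$ and $\ve+\mu K\ve^2\le1/(2M)$. Choose $s_n\in[t_n+\tau,t_n+2\tau]$ with $\|\vr(\cdot,s_n)\|_{H^2}\le C(M)$, and put $I_n=[s_n,s_n+\tau]$. Let $d\le\ve/2$ be given by Lemma \ref{shift} for these intervals, with margin $\ve/2$. Take $n_M>1+M/d$.

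(i) At stage $n=1,2,\dots$, put $a=(n-1)d$ and suppose that the system lies on $X^a$ at a time not later than $s_n$. This is true for $n=1$. We follow $X^a$ and distinguish three cases.
\begin{enumerate}
\item $L-a$ has a first zero $t'\le s_n+\tau$. Then $a>0$, so $\vr_x$ is bounded for $x\ge a$ and $t$ near $t'$, by some constant $K'$. Lemma \ref{short}(i), with $K'$, applies just before $t'$.
\item $L-a$ stays positive, but is at most $\ve$ at some time in $I_n$. Lemma \ref{short}(i), with $K$, applies at that time.
\item $L-a$ stays positive and exceeds $\ve$ on $I_n$. Lemma \ref{shift} steers $X^a(s_n)$ to $X^{a+d}(s_n+\tau)$, and we pass to stage $n+1$.
\end{enumerate}
The third case is impossible for $n=n_M$, since then $a>M\ge L$ on $I_n$. So a rest state is reached by time $t_+$, and we stay there.

(ii) We argue backwards. Put $s_{n_M+1}=t_+$. At stage $n=n_M,n_M-1,\dots$, let $a=(n_M-n)d$. Suppose that $X^a(s_{n+1})$ is defined and can be steered to $X(t_+)$ in time $t_+-s_{n+1}$. This is trivial for $n=n_M$.
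\begin{enumerate}
\item $L-a$ has a last zero $t'$ in $[s_n,s_{n+1})$. Take $t>t'$ close to $t'$ and $\ell'=L(t)-a$, so that $t+\ell'^2\le s_{n+1}$. The derivatives of $\vr$ are bounded for $x\ge a>0$ and times near $t'$. So Lemma \ref{short}(ii) steers $(0,\ell')$ to $X^a(t+\ell'^2)$.
\item $L>a$ on $[s_n,s_{n+1}]$, and $\ell':=L(t)-a\le\ve$ for some $t\in I_n$. By the choice of $\ve$, the interval $[t,t+\ell'^2]$ lies in the window and $L-a\le1/(2M)$ on it. Lemma \ref{short}(ii), with $K$, gives the same conclusion.
\item $L>a$ on $[s_n,s_{n+1}]$, and $L-a>\ve$ on $I_n$. Lemma \ref{shift} steers $X^{a+d}(s_n)$ to $X^a(s_n+\tau)$. Following $X^a$ until $s_{n+1}$ gives the hypothesis of stage $n-1$.
\end{enumerate}
The third case is impossible for $n=1$. In the first two cases, we wait at $(0,\ell')$ during $[t_-,t]$, join $X^a$, and follow it until $s_{n+1}$. The hypothesis of stage $n$ then completes the construction.
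\end{proof}

\begin{remark}
So far we have used only that $f\in C^2(\R)$ and $f(0)=0$. For any such reaction, Proposition \ref{connect} and Lemma \ref{short} give a uniform control time. Suppose that two trajectories on $[0,T]$ are $M$-regular on every subinterval of length $1/M$, and that $T\ge T_0+2n_M/M$. Then the initial state of the first can be steered to the final state of the second in time $T$.
\end{remark}

\subsection{Estimates that do not depend on the control}

From now on we use the logistic form of $f$. Its primitive $F(s)=s^2/2-s^3/3$ is decreasing on $(-\infty,0]$, and $F(s)\le1/6$ if and only if $s\ge-1/2$.

\begin{proof}[Proof of Theorem \ref{classes}(iv)]
For $c\ge2+\mu$, let $g$ solve
\[
g''=cg'-f(g),\qquad g(0)=0,\qquad g'(0)=1 .
\]
Since $g'^2/2+F(g)$ increases, $g'\ge\sqrt{1-2F(g)}>0$. So $g$ blows up at a finite point $\ell_c>0$. Since $f\le1/4$, we also have $g'(y)\ge\frac34e^{cy}$. Using the second bound until $g=c^2$ and the first one afterwards, we get $\ell_c\le C(\log c)/c$.

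Put $s(t)=L(0)+\ell_c+ct$, and suppose that $L=s$ for the first time at $t_1>0$. The function $g(s(t)-x)$ solves the equation and is infinite on the line $x=L(0)+ct$. The comparison principle on $\{L(0)+ct<x<L(t),\ t\le t_1\}$ gives $\vr\le g(s(t)-x)$. Both sides vanish at $(L(t_1),t_1)$, so $L'(t_1)\le\mu g'(0)<c$. This is impossible at a first contact. Hence
\[
L(t)\le L(0)+ct+C(\log c)/c .
\]
For a given $t$, the choice $c=2+\mu+\sqrt{t^{-1}\log(2+1/t)}$ proves \eqref{front}.
\end{proof}

The next bound is of the same kind as the universal estimates of \cite{PQS}, and we prove it by the test function method \cite{MP}. It holds for densities of either sign and up to the free boundary.

\begin{lemma}\label{univ}
There is $C_0=C_0(\mu)$ such that every global trajectory satisfies
\[
|\vr(x,t)|\le\frac{C_0}{\min\{1,x^2,t\}},\qquad t>0,\quad 0<x\le L(t).
\]
\end{lemma}

\begin{proof}
Extend $\vr$ by zero beyond the front. The Stefan condition says that
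\[
\big(\vr+\mu^{-1}\mathbf 1_{\{x<L(t)\}}\big)_t-\vr_{xx}=f(\vr)
\]
in the sense of distributions on $(0,\infty)^2$. Fix $(x_0,t_0)$, let $r^2=\min\{1,x_0^2,t_0\}$, and set $U(x,t)=r^2\vr(x_0+rx,t_0+r^2t)$ on $(-1,1)^2$. Then
\[
(U+\Theta)_t-U_{xx}=r^2U-U^2,\qquad 0\le\Theta\le1/\mu .
\]
Testing with $\zeta^4$, for a cutoff function $\zeta$, gives $\iint U^2\zeta^4\le C\iint(|U|+1)\zeta^2$. So $U$ is bounded in $L^2_{\rm loc}$.

The function $V=|U|$ vanishes on and beyond the front. By Kato's inequality, $V_t-V_{xx}\le g:=V+V^2$ in the whole square. For rectangles $Q'\Subset Q$, a nonnegative subsolution satisfies
\[
\|V\|_{L^q(Q')}\le C\big(\|V\|_{L^1(Q)}+\|g\|_{L^p(Q)}\big),\qquad 0\le\frac1p-\frac1q<\frac23 .
\]
This follows from localization and Young's inequality, because the heat kernel is locally in $L^s$ for $s<3$. Taking successively $(p,q)=(1,\frac52)$, $(\frac54,5)$ and $(\frac52,\infty)$ bounds $V(0,0)$.
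\end{proof}

\begin{lemma}\label{windows}
Let $X$ be a global trajectory with $\inf L\ge2a>0$ and $\liminf_{t\to\infty}L(t)<\infty$. Then, for some $M$, the trajectory $X^a$ has infinitely many disjoint $M$-windows. If $X$ is confined, the same is true of $X$ itself.
\end{lemma}

\begin{proof}
By \eqref{front}, there are times $t_n\to\infty$, $t_n\ge2$, such that $L\le C$ on $[t_n,t_n+2]$. The constants below do not depend on $n$. Let $\zeta(x)$ vanish for $x\le a/2$ and equal $1$ for $x\ge a$. The function $g=\zeta\vr$ solves
\[
g_t-g_{xx}=G:=\zeta f(\vr)-2\zeta'\vr_x-\zeta''\vr .
\]
By Lemma \ref{univ} and interior estimates in $a/4<x<2a$, the functions $g$ and $G$ are bounded for $t\ge2$.

Put $\mathcal E(t)=\int_0^{L(t)}g_x^2\,dx$. Multiplying the equation by $g$ gives $\int_{t_n}^{t_n+1}\mathcal E\le C$. So $\mathcal E(s_n)\le C$ for some $s_n\in[t_n,t_n+1]$. On the front we have $g_t=-L'g_x$ and $L'=-\mu g_x$, whence
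\[
\mathcal E'=-2\int_0^Lg_{xx}(g_{xx}+G)\,dx+\mu\,g_x(L,t)^3 .
\]
Since $g_x(L,t)^2\le2\mathcal E^{1/2}\|g_{xx}\|_{L^2}$, Young's inequality gives
\[
\mathcal E'+\|g_{xx}\|_{L^2}^2\le C(1+\mathcal E^3).
\]
Thus $\mathcal E$ and $\iint g_{xx}^2$ are bounded on $[s_n,s_n+\tau_0]$, for some $\tau_0\in(0,1]$ independent of $n$. The equations then bound $g_t$ and $L'$ in $L^2$. As $L-a\ge a$, these intervals contain the required windows of $X^a$.

Suppose now that $X$ is confined. On $(0,2a)\times(t_n-1,t_n+3)$, let $p$ solve the heat equation with zero initial value, $p_x(0,\cdot)=u$ and $p(2a,\cdot)=0$. Then $p$ is bounded in $H^{2,1}$, hence in $L^\infty$. After even reflection, $U=\vr-p$ solves
\[
U_t-U_{xx}=-U^2+(1-2p)U+f(p)
\]
for $|x|<2a$. The proof of Lemma \ref{univ} applies to this equation and bounds $U$ locally. Interior estimates then bound $\vr$ in $H^{2,1}((0,3a/2)\times(t_n,t_n+2))$. Together with the first part, this gives windows for $X$.
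\end{proof}

\subsection{Proof of Theorem \ref{main}}

Clearly (c) implies (b). If (b) holds, following the target after time $T$ gives (a).

Let $X$ be a trajectory as in (a). Choose $s>0$ with $\vr(\cdot,s)\in H^2$. By Lemma \ref{shift}, there is $a_1\in(0,\min_{[0,s+1]}L)$ such that $(\vr_0,L_0)$ can be steered to $X^a(s+1)$ for every $a\in[0,a_1]$.

If $L$ reaches the value $a_1$ at a first time $t'$, we follow $X^{a_1}$ until just before $t'$ and apply Lemma \ref{short}(i). Otherwise $L>a_1$ at all times, and we apply Lemma \ref{windows} and Proposition \ref{connect}(i) to $X^{a_1/2}$. In both cases we reach a rest state $(0,\ell)$, with $\ell\le1$, at some time $T_1$.

By Lemma \ref{windows}, there are $M$ and $T_2$ such that the target has $n_M$ disjoint $M$-windows in $[T_1+T_0,T_2]$. Let $T\ge T_2$. Proposition \ref{connect}(ii) gives a rest state $(0,\ell')$, with $\ell'\le1$, that can be steered to $\bar X(T)$ during $[T_1+T_0,T]$. Lemma \ref{short} steers $(0,\ell)$ to $(0,\ell')$ during $[T_1,T_1+T_0]$. Concatenating the three pieces proves (c). \qed

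\section{Eradicable and non-eradicable states}\label{S4}

\subsection{Large eradicable states}

\begin{proof}[Proof of Theorem \ref{classes}(i) and (ii)]
Let $\vr_0\ge0$ and $0<\alpha\le\pi/2$. We use the feedback $u(t)=\vr(0,t)\cot\alpha$.

We first check that it defines a global trajectory. Write the problem as \eqref{Weq} with $\bar L\equiv L_0$ and $k(0)=0$, and with a linear Robin condition at $y=L_0$. In the norm of $H^{2,1}\cap L^\infty_tH^1_y$ on $(0,\tau)$, the trace inequality gives $\|k'\|_{L^2}+\|k\|_{L^\infty}\le C\tau^{1/4}\|W\|$. So, on bounded sets, \eqref{Weq} is a perturbation of the heat equation with Lipschitz constant $O(\tau^{1/4})$. The contraction principle gives a solution, for a time that depends only on bounds for $\|\vr_0\|_{H^1}$, $L_0$ and $1/L_0$.

By the maximum principle, $0\le\vr\le\max\{1,\sup\vr_0\}$, and hence $L'\ge0$. Therefore
\[
\frac{d}{dt}\Big[\int_0^L\Big(\frac{\vr_x^2}2-F(\vr)\Big)dx+\frac{\cot\alpha}2\,\vr(0,t)^2\Big]=-\int_0^L\vr_t^2\,dx-\frac{L'^3}{2\mu^2}\le0 .
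\]
Together with \eqref{front}, this bounds the state on bounded time intervals. So the trajectory is global.

Now put
\[
m=\int_0^L\vr\sin(x+\alpha)\,dx,\qquad A=1-\cos(L+\alpha),\qquad G=m+A/\mu .
\]
While $L+\alpha\le\pi$, integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{moment}
G'=-\int_0^L\vr^2\sin(x+\alpha)\,dx\le-\frac{m^2}{A}.
\end{equation}
If $L+\alpha=\pi$, then $G\ge2/\mu$. Thus, if $L+\alpha<\pi$ and $G<2/\mu$ at one time, then $L<\pi$ forever and the state is eradicable. Under the hypothesis of (i), this holds at $t=0$ for small $\alpha$.

For (ii), take $\alpha=L_0\le1/2$. By \eqref{front}, there is $t_0=t_0(\mu)\in(0,1]$ such that, on $(0,t_0]$,
\[
L+\alpha<\pi/2,\qquad A\le1,\qquad A\le C\big(L_0^2+t\log(2+1/t)\big).
\]
Suppose that $G\ge2/\mu$ throughout $[0,t_0]$. Then $m\ge G/2$, and \eqref{moment} gives $(1/G)'\ge1/(4A)$. Hence
\[
\frac\mu2\ge\frac1{G(t_0)}\ge\int_0^{t_0}\frac{dt}{4C\big(L_0^2+t\log(2+1/t)\big)} .
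\]
The right-hand side does not depend on $\vr_0$ and tends to infinity as $L_0\to0$. So, for $L_0$ below some $\ell_\mu$, we have $G<2/\mu$ at some time in $[0,t_0]$.
\end{proof}

\subsection{Populations that cannot be stopped}

Since the control is unconstrained, there is no comparison principle at $x=0$. We use instead a travelling wave that is infinite at its left end and has a negative dip. A solution that falls to the level of this wave must lie below the whole dip, and we show that it then cannot be global.

The first step is that, for a finite time, a long populated interval shields the front from the control.

\begin{lemma}\label{shield}
Let $\gamma\in(0,1/2]$ and $\tau>0$. There is $K=K(\gamma,\tau,\mu)$ with the following property. Suppose that a global trajectory starts from a state with $\vr_0\ge\gamma$ on $[x_0,x_0+R]\subset[0,L_0]$, where $R\ge2K$, and $\vr_0\ge0$ on $[x_0,L_0]$. Then $L$ is nondecreasing on $[0,\tau]$, and for $t\le\tau$,
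\[
\vr\ge\gamma/2\ \text{ on }[x_0+K,x_0+R-K],\qquad \vr\ge0\ \text{ on }[x_0+K,L(t)].
\]
\end{lemma}

\begin{proof}
Let $T\le\tau$ be maximal such that $\vr(x_0+R/2,t)>0$ on $[0,T)$. By the maximum principle, $\vr\ge0$ to the right of this point for $t\le T$. So $L$ is nondecreasing on $[0,T]$, and $[x_0,x_0+R]$ stays in the habitat.

The function $w=\gamma-\vr$ satisfies $w_t-w_{xx}\le w+w^2$ where $w\ge0$. By Lemma \ref{univ}, $w\le C_1/r(t)^2$ for $x\ge1$, where $C_1=C_0+1$ and $r(t)=\min\{1,\sqrt t\}$. Define
\begin{gather*}
\sigma(t)=1+(3+C_1e^\tau)\int_0^t\frac{ds}{r(s)},\\
d_1=x-x_0-\sigma(t),\qquad d_2=x_0+R-\sigma(t)-x,\qquad B_i=C_1e^td_i^{-2}.
\end{gather*}
In the region where $d_1,d_2\ge r(t)$,
\[
(\partial_t-\partial_x^2)B_i-B_i-2B_i^2=C_1e^td_i^{-4}\big(2\sigma'd_i-6-2C_1e^t\big)\ge0 .
\]
So $B_1+B_2$ is a supersolution of $w_t-w_{xx}=w+w^2$ in that region. It dominates $w$ initially and on the lateral boundary, hence throughout the region. Take $K=\sigma(\tau)+2\sqrt{C_1e^\tau/\gamma}$. Then $w\le\gamma/2$ on $[x_0+K,x_0+R-K]\times[0,T]$, which also forces $T=\tau$.
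\end{proof}

Fix $c=\min\{1/16,\mu/2\}$ and consider the travelling wave equation
\[
q''+cq'+f(q)=0 .
\]
The point $(1,0)$ is a saddle and $(0,0)$ is a focus. The energy $H=q'^2/2+F(q)$ satisfies $H'=-cq'^2$.

Let $q_*$ be the solution that tends to $1$ from below as $\xi\to+\infty$. Along it $H>1/6$, so as $\xi$ decreases, $q_*$ decreases past $-1/2$. It cannot blow up while it is negative, because $|H'|\le2cH$ there. It cannot stay negative on a half-line either, by Sturm comparison, because $p=e^{c\xi/2}q_*$ solves $p''+(1-c^2/4-q_*)p=0$. So $q_*$ has a last critical point, which we place at $0$. Then $q_*(0)=-\beta_*<-1/2$ and $q_*'>0$ on $(0,\infty)$.

For $1/2<\beta\le\beta_*$, let $q_\beta$ be the solution with $q_\beta(0)=-\beta$ and $q_\beta'(0)=0$. It has the following properties.
\begin{itemize}
\item[(W1)] For $\xi<0$ we have $H\ge F(-\beta)>1/6$, so $q_\beta'\le-\sqrt{2F(-\beta)-2F(q_\beta)}<0$. Hence $q_\beta\to+\infty$ at a finite point $\xi_0<0$. There is $D$ such that $\xi_0\ge-D$ for all $\beta$ near $\beta_*$.
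\item[(W2)] Let $\beta<\beta_*$. For $\xi>0$, the orbit stays below that of $q_*$ while $q_\beta'>0$. It cannot tend to the saddle, nor monotonically to the focus. So $q_\beta$ increases to a first maximum $m=q_\beta(\xi_1)\in(0,1)$, and then decreases to a zero $\xi_2$.
\item[(W3)] As $\beta\uparrow\beta_*$, continuous dependence gives $\xi_1\to\infty$ and $m\to1$. Hence $q_\beta\ge1/2$ on an interval $[\xi_1,\xi_1+R_\beta]$ with $R_\beta\to\infty$.
\item[(W4)] On $[\xi_1,\xi_2]$ we have $|q_\beta'|\le1/\sqrt3$, so $\int_{\xi_1}^{\xi_2}q_\beta'^2\le1/\sqrt3$ and $q_\beta'(\xi_2)^2\ge2F(m)-2c/\sqrt3$. For $\beta$ near $\beta_*$ this exceeds $1/4$. Thus $\mu|q_\beta'(\xi_2)|>c$.
\end{itemize}
Put $\ve_\beta=\frac12\min\big\{1-m,\sqrt{2F(-\beta)-1/3}\big\}$.

We shall use Angenent's theorem \cite{Ang} in the following form. Let $v$ solve $v_t=v_{\xi\xi}+cv_\xi+a(\xi,t)v$ on a rectangle, with $a$ bounded and $v\ne0$ on both lateral sides. Then, after the initial time, the number of zeros of $v(\cdot,t)$ is finite and nonincreasing.

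\begin{proposition}\label{barrier}
For every $\beta<\beta_*$ close enough to $\beta_*$, the following holds. Let $t_1\ge2$ and $x_1\ge D+3$. Suppose that a global trajectory satisfies $L\ge x_1+\xi_2$ on $[0,t_1]$ and, at time $t_1$,
\[
|\vr-1|+|\vr_x|\le\ve_\beta\ \text{ on }[x_1-D,x_1+\xi_2],\qquad \vr\ge0\ \text{ on }[x_1,L(t_1)].
\]
Then $L'(t)\ge0$ and $L(t)>x_1+\xi_2+c(t-t_1)$ for all $t\ge t_1$.
\end{proposition}

\begin{proof}
Put $V(\xi,t)=\vr(x_1+c(t-t_1)+\xi,t)$, so that
\begin{equation}\label{moving}
V_t=V_{\xi\xi}+cV_\xi+f(V).
\end{equation}
We have $V(\xi_1,t_1)>m$. Let $T\in(t_1,\infty]$ be the first time at which $V(\xi_1,T)=m$.

\emph{Step 1: the conclusion holds up to time $T$.} For $t_1\le t\le T$, the maximum principle gives $V\ge0$ between $\xi_1$ and the front. Hence $L'\ge0$. As long as the front lies beyond $\xi_2$, comparison gives $V\ge q_\beta$ on $[\xi_1,\xi_2]$. If the front met $\xi=\xi_2$ for a first time, we would have $L'\le c$ at that time. Comparison of the slopes would also give $L'\ge\mu|q_\beta'(\xi_2)|$, contrary to (W4). So the front stays beyond $\xi_2$, and $V(\xi_2,t)>0$ by the strong maximum principle. It remains to prove that $T=\infty$.

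\emph{Step 2: if $T<\infty$, then}
\begin{equation}\label{below}
V(\cdot,T)\le q_\beta\quad\text{on }(\xi_0,\xi_1].
\end{equation}
For $t_1\le t\le T$, the difference $V-q_\beta$ is negative near $\xi_0$ and positive at $\xi_2$. At time $t_1$ it is positive on $[0,\xi_2]$. At any zero in $(\xi_0,0)$ at that time, its derivative is positive, by (W1) and the choice of $\ve_\beta$. So it has exactly one zero at time $t_1$, and this zero is simple. By Angenent's theorem it has at most one zero at time $T$. This zero is $\xi_1$, which proves \eqref{below}.

\emph{Step 3: passage to the limit.} Suppose that there are $\beta_n\uparrow\beta_*$ and corresponding trajectories with $T_n<\infty$. Translate time so that $T_n=0$. By Step 1 and (W3), at this time $V_n\ge1/2$ on an interval of length $R_{\beta_n}\to\infty$, and $V_n\ge0$ to its right. By Lemma \ref{shield}, the fronts do not recede during $[0,\tau_n]$, for some $\tau_n\to\infty$.

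Since $\xi_2\to\infty$, the functions $V_n$ therefore solve \eqref{moving} on sets that exhaust $(-D-1,\infty)\times(-1,\infty)$. By Lemma \ref{univ}, they are bounded by $C_0$ there. A subsequence converges locally to a bounded solution $V$. By \eqref{below}, $V(\cdot,0)\le q_*$ on the domain of $q_*$.

\emph{Step 4: the limit cannot be bounded.} The function $v=q_*-V$ solves
\[
v_t=v_{\xi\xi}+cv_\xi+(1-2q_*)v+v^2 .
\]
It is nonnegative at $t=0$ and tends to $+\infty$, uniformly in $t$, at the left end of the domain of $q_*$. By the maximum principle, $v>0$ for $t>0$.

We apply Kaplan's method \cite{Kap} with the weight $\phi=e^{c\xi}q_*'$. On $(0,\infty)$ it satisfies
\[
\phi>0,\qquad \phi(0)=0,\qquad \phi'(0)>0,\qquad \phi''-c\phi'+(1-2q_*)\phi=0 .
\]
Both $\phi$ and $\phi'$ decay exponentially, since $1-q_*$ decays at the rate $(c+\sqrt{c^2+4})/2>c$. Thus $Y(t)=\int_0^\infty v\phi\,d\xi$ is bounded, is positive for $t>0$, and satisfies
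\[
Y'=\phi'(0)v(0,t)+\int_0^\infty v^2\phi\,d\xi\ge\Big(\int_0^\infty\phi\,d\xi\Big)^{-1}Y^2 .
\]
This forces $Y$ to blow up in finite time, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classes}(iii)]
Fix $\beta$ as in Proposition \ref{barrier}. Consider the solutions of $\vr_t-\vr_{xx}=f(\vr)$ on $\R\times[1,\infty)$ with values in $[\gamma/2,C_0]$. By comparison with the logistic ODE and interior estimates, there is $t_1\ge2$ at which all of them satisfy $|\vr-1|+|\vr_x|\le\ve_\beta/2$.

Let $x_1=x_0+R/2$. We claim that, for large $R$, every global trajectory as in (iii) satisfies
\[
|\vr-1|+|\vr_x|\le\ve_\beta\qquad\text{on }[x_1-D,x_1+\xi_2]\times\{t_1\}.
\]
Otherwise, take counterexamples with $R\to\infty$ and centre them at $x_1$. By Lemmas \ref{univ} and \ref{shield}, a subsequence converges locally in $C^1$ to one of the solutions just considered. This contradicts the choice of $t_1$.

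For large $R$, Lemma \ref{shield} also shows that $L$ is nondecreasing on $[0,t_1]$ and gives the remaining hypotheses of Proposition \ref{barrier}. That proposition ends the proof.
\end{proof}

\section{Conclusion}\label{S5}

For confined targets and in large time, the closeness assumption of \cite{BEMP} can be replaced by a necessary and sufficient condition on the initial state alone: some global controlled solution must have a front that does not tend to infinity. Every nonnegative population on a sufficiently short habitat satisfies this condition, while a population that has spread far enough does not.

Two questions remain open here. Targets whose front tends to infinity are covered only by the local Theorem \ref{local}. We also do not know whether the front of every non-eradicable state must advance at a positive asymptotic speed.

\end{document}
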